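# OPTIMAL ORACLE INEQUALITIES FOR CONDITIONAL DISTRIBUTION AND QUANTILE FUNCTIONS UNDER A GENERAL LOSS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Lin & Racine (2013) show that cross-validation chooses bandwidths optimally for one loss, a weighted squared error of the conditional cumulative distribution function (CDF). We ask what any data-driven method can guarantee under other losses, uniformly over candidate estimators and with no smoothness in the covariates. We consider dominated conditional laws and bounded losses that satisfy standard compactness and continuity conditions. For every leading constant, we find the exact asymptotics of the minimax remainder in an oracle inequality as the number of candidates grows, both for randomized selection and for aggregation. The answer is an information formula involving one observation. Under further conditions, leading constant one is attainable if and only if the loss can be cross-validated. For the squared error of a quantile, with conditional densities on $[0,1]$ confined between bounds of ratio $K$, the optimal constants are $(K+1)/2$ for selection and $(K+1)^2/(4K)$ for aggregation. For squared Hellinger loss they are 3 and 2.

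## 1. Introduction

Data-driven smoothing of conditional distributions has advanced one loss function at a time. Hall, Racine & Li (2004) treated the integrated squared error of the conditional probability density function (PDF). Li & Racine (2008) asked for a counterpart for the conditional CDF, and Li, Lin & Racine (2013) supplied it. They showed that, under smoothness conditions, cross-validated bandwidths asymptotically minimize a weighted integrated mean squared error (MSE) of the CDF. They then obtained conditional quantiles by inversion.

Two questions remain. (i) Just as a bandwidth tuned for the PDF need not suit the CDF, one tuned for the CDF need not suit a quantile. Is any automatic method optimal for the MSE of the quantile itself? (ii) Cross-validation works when differences of risks have unbiased estimates, and many losses lack this property. For which losses does an optimal automatic method exist, and how much is lost when none does?

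We pose these questions in terms of oracle inequalities. Given candidates $b_1,\dots,b_M$, such as kernel estimators with different bandwidths, and $n$ further observations, we seek $\hat a$ whose risk $R$ satisfies

$$E R(\hat a)\le C\min_m R(b_m)+\text{remainder}.\tag{1}$$

For losses that can be cross-validated, the order of the remainder is well studied (Tsybakov (2003), Audibert (2009)). For other losses, the sharp published results that we know concern total variation. There the constant is 3 for selection (Yatracos (1985), Devroye & Lugosi (1996)) and 2 for aggregation (Bousquet, Kane & Moran (2019)). The sample and time requirements were subsequently improved by Bousquet et al. (2021), Zou (2026) and Kale, Shaeiri & Talwar (2026). For Hellinger loss, inequalities with larger constants are known (Baraud, Birgé & Sart (2017)), and Bousquet et al. (2021) suggest extending their method to this and other distances. For conditional coverage, Zhou et al. (2026) prove selection consistency when the coverage function can be estimated uniformly.

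In this paper we solve the problem for bounded losses under Conditions 1 and 2 below. Theorem 2.1 gives a finite-sample bound on the minimax remainder in (1) for every $C$, with a matching asymptotic lower bound. It yields the following optimal constants for a response that has a conditional density.

| Loss | Selection | Aggregation |
|---|---|---|
| Weighted squared error of the CDF | 1 | 1 |
| Squared Hellinger distance | 3 | 2 |
| Squared error of one quantile, density bounds of ratio $K$ | $(K+1)/2$ | $(K+1)^2/(4K)$ |
| Squared coverage error of one quantile | $\infty$ | $\infty$ |
| Squared coverage error averaged over all levels | not evaluated | in $[(3+\sqrt5)/2,\,3]$ |

The upper bound adapts the information-theoretic analysis of Russo & Van Roy (2016), in the minimax form developed by Lattimore & György (2021) and Foster et al. (2022). The lower bound combines soft covering (Wyner (1975), Han & Verdú (1993)) with the familiar device of hiding variation in cells that are sampled at most once. Our contributions are the formula at which these bounds meet and the constants that follow from it.

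Section 2 states the general result. Section 3 characterizes the optimal constants and treats CDF and PDF estimation. Section 4 treats quantiles, and Section 5 returns to bandwidths and irrelevant regressors. Proofs appear in the appendices.

## 2. Data-Driven Choice Under a General Loss

### 2.1. Selection and aggregation

Let $X$ contain $q\ge1$ real and $r$ discrete covariates, and let $F_x$ be the law of $Y\in\mathbb R^p$ given $X=x$. An *action* is a possible value of an estimate at one point $x$, for example a number or a CDF.

**Condition 1.** *The pairs $(X_i,Y_i)$ are independent with common law $P$, and $F_x\in\mathcal F$ for every $x$. Here $\mathcal F$ is a given nonempty Borel set of probability densities in $L^1(\nu)$, with $\nu$ a $\sigma$-finite Borel measure.*

**Condition 2.** *The set $\mathcal A$ of actions is a compact metric space. The loss $L:\mathcal F\times\mathcal A\to[0,1]$ is continuous in $F$ for total variation and lower semicontinuous in $a$, and $\min_aL(F,a)=0$ for every $F$.*

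We identify a law with its density and its CDF. Nothing is assumed about the law of $X$ or the dependence of $F_x$ on $x$. The risk of an action-valued function $b$ is $R(b)=EL(F_X,b(X))$.

We distinguish two cases. A *selection rule* (case S) returns one of the candidates. An *aggregation rule* (case A) may return any action-valued function. Rules may be randomized and are required to be universally measurable. For $C\ge1$, the minimax remainder is

$$\mathcal R_n(C,M)=\sup_{b_1,\dots,b_M}\ \inf_{\hat a}\ \sup_P\Big\{ER(\hat a)-C\min_mR(b_m)\Big\}\ \ge0.\tag{2}$$

We add a superscript S or A when the case matters. The *optimal constant*, $\kappa^S$ or $\kappa^A$, is the infimum of those $C\ge1$ for which $\mathcal R_n(C,M_n)\to0$ whenever $\log M_n=o(n)$.

### 2.2. The exact remainder

An *experiment* consists of the following objects:

- a random triple $(Z,F,B)$ with finitely many values, where $F\in\mathcal F$ and $B\in\mathcal A$;
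- a response $Y$ whose law given $(Z,F,B)$ is $F$;
- finitely supported laws $Q(\cdot|z)$ on $\mathcal A$ with $Q(B|Z)>0$, and a draw $B'\sim Q(\cdot|Z)$ that is independent of $(F,B,Y)$ given $Z$.

One may think of $F$ as the true conditional law at a random point, of $B$ and $B'$ as the values there of the best candidate and a rival, and of $Z$ as what is already known about that point. With $P(\cdot|Y,Z)$ denoting the conditional law of $B$, define

$$I=E\log\frac{P(B|Y,Z)}{Q(B|Z)},\tag{3}$$

$$\Delta^S_C=EL(F,B')-C\,EL(F,B),\qquad \Delta^A_C=E\min_aE[L(F,a)|Z]-C\,EL(F,B).\tag{4}$$

In either case, let

$$\Psi_C(s)=\sup\{\Delta_C:\ \text{experiments with } I\le s\},\qquad \Lambda(C)=\sup_{s>0}\Psi_C(s)/s.\tag{5}$$

The function $\Psi_C$ is nondecreasing with values in $[0,1]$. It is concave, because two experiments can be mixed by recording in $Z$ which one is used.

**Theorem 2.1.** *Under Conditions 1 and 2, the following hold in both cases and for every $C\ge1$.*

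*(i) For all $n\ge1$ and $M\ge2$, $\ \mathcal R_n(C,M)\le\Psi_C\big(\log M/(n+1)\big)$.*

*(ii) If $n^{-1}\log M_n\to s\in(0,\infty)$, then $\mathcal R_n(C,M_n)\to\Psi_C(s)$.*

*(iii) If $M_n\to\infty$ and $n^{-1}\log M_n\to0$, then $n\,\mathcal R_n(C,M_n)/\log M_n\to\Lambda(C)\in[0,\infty]$.*

*(iv) The optimal constant is $\inf\{C\ge1:\Psi_C(0+)=0\}$.*

Theorem 2.1 is proved in Appendix A.

The quantity $I$ measures what one observation reveals about the identity of the best candidate. That candidate can remain hidden while $nI<\log M$, and $\Delta_C$ is the cost of not finding it. The theorem says that this is the only obstacle, even when risks and their differences cannot be estimated.

## 3. Optimal Constants for Conditional CDF and PDF Estimation

For aggregation, the optimal constant usually has a much simpler description.

**Condition 3.** *The set $\mathcal F$ is convex, and each $F\in\mathcal F$ has exactly one action $\theta(F)$ with zero loss.*

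**Condition 4.** *There is a concave nondecreasing $\omega\ge0$ with $\omega(0+)=0$ such that*

$$\Big\{\sqrt{L(F,\theta(G))}-\sqrt{L(F,\theta(H))}\Big\}^2\le\omega(\mathrm{KL}(G,H))$$

*for all $F,G,H\in\mathcal F$ for which the Kullback–Leibler divergence $\mathrm{KL}(G,H)$ is finite.*

Define

$$\kappa=\sup\frac{EL(F,\theta(EF))}{\min_bEL(F,b)},\tag{6}$$

where the supremum is over random $F\in\mathcal F$ with finitely many values, $EF$ is the mixture distribution, and $0/0=1$.

**Theorem 3.1.** *Assume Conditions 1 to 3.*

*(i) If $1\le C<\kappa$, then $\inf_n\mathcal R^A_n(C,2)>0$.*

*(ii) If Condition 4 also holds, then $\kappa^A=\kappa$. Moreover, for $C>\kappa$,*

$$\Psi^A_C(s)\le\frac{C}{C-\kappa}\,\omega(s),\qquad \mathcal R^A_n(C,M)\le\frac{C}{C-\kappa}\,\omega\Big(\frac{\log M}{n+1}\Big).$$

Thus the optimal constant is the largest relative cost of acting as if a mixture were the true distribution. It is infinite if $\theta$ takes one value at two distributions and another value at their midpoint. This is the known obstruction to scoring forecasts of a variance or an expected shortfall (Gneiting (2011)). By part (i), it excludes every finite constant, even with two candidates.

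The next result identifies the losses for which nothing is lost.

**Theorem 3.2.** *Assume Conditions 1 to 4, with $\mathcal F$ the set of all $\nu$-densities. Suppose that for each $a\in\mathcal A$ there are $G_k\in\mathcal F$ with $L(F,\theta(G_k))\to L(F,a)$ for all $F$. The following are equivalent: (i) $\kappa^S=1$; (ii) $\kappa^A=1$; (iii) there is a bounded score $S(a,y)$ such that*

$$L(F,a)=\int\{S(a,y)-S(\theta(F),y)\}\,dF(y).$$

Statement (iii) says that risks can be compared by averaging a score over held-out observations. Within this class of losses, therefore, no method attains constant one unless cross-validation is available. The step from $\kappa=1$ to (iii) is a version of the characterizations of Savage (1971) and Banerjee, Guo & Wang (2005).

**Theorem 3.3.** *Assume Condition 1, with $\mathcal F$ the set of all Lebesgue densities on $\mathbb R$.*

*(a) Let $L(F,G)=\int(F-G)^2d\mu$, where $\mu$ is a probability measure with bounded support and $G$ ranges over the nondecreasing $[0,1]$-valued elements of $L^2(\mu)$. Then $\kappa^S=\kappa^A=1$ and $\Lambda^A(1)=1/2$.*

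*(b) Let $L(F,G)=1-\int\sqrt{dF\,dG}$, where $G$ ranges over the laws on $[-\infty,\infty]$. Then $\kappa^S=3$ and $\kappa^A=2$.*

*For both losses and in both cases, $\Lambda(C)<\infty$ when $C$ exceeds the optimal constant.*

Part (a) concerns the loss of Li et al. (2013), without trimming in $x$. In the regime of Theorem 2.1(iii), it gives $\mathcal R_n^A(1,M)\sim\log M/(2n)$. The upper bound here also follows from the mixability result of V'yugin & Trunov (2019). Theorem 2.1 shows that its constant is exact for independent data.

## 4. Optimal Constants for Conditional Quantile Functions

### 4.1. Squared error

Fix $\tau\in(0,1)$ and let $\theta(F)$ be the $\tau$th quantile of $F$.

**Condition 5.** *For given $0<f_-<1<f_+<\infty$, the set $\mathcal F$ consists of all densities on $[0,1]$ lying between $f_-$ and $f_+$. The loss is $L(F,a)=(a-\theta(F))^2$ on $\mathcal A=[0,1]$.*

The risk is now the integrated squared error of a quantile curve. Write $K=f_+/f_-$, $\bar f=(f_-+f_+)/2$ and $\vartheta=(K-1)/(K+1)$.

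**Theorem 4.1.** *Under Conditions 1 and 5,*

$$\kappa^S=\frac{K+1}{2},\qquad \kappa^A=\frac{(K+1)^2}{4K}=\frac1{1-\vartheta^2}.$$

*In both cases, $\Lambda(C)<\infty$ when $C$ exceeds the optimal constant.*

Hence no data-driven method attains constant one uniformly for the MSE of a quantile. The unavoidable cost is nevertheless smaller than the usual analysis suggests. The excess check loss lies between $f_-L/2$ and $f_+L/2$, which gives the constant $K$ for validation by the check function. When $K=4$, the best selection rule has constant $2.5$ and the best aggregation rule has constant $1.5625$.

An explicit rule attains $\kappa^A$. Start from $w_{1m}=1/M$, put $a_t(x)=\sum_mw_{tm}b_m(x)$, and define

$$w_{t+1,m}=w_{tm}\Big[1+\eta\{b_m(X_t)-a_t(X_t)\}\{\tau-\mathbf I(Y_t\le a_t(X_t))\}\Big],\qquad \hat a=\frac1{n+1}\sum_{t=1}^{n+1}a_t.\tag{7}$$

This is the multiplicative update of Cesa-Bianchi, Mansour & Stoltz (2007), applied to the linearized check loss.

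**Theorem 4.2.** *Under Conditions 1 and 5, let $0<\eta\le1/2$ and suppose that $\epsilon=2\eta/\bar f<1-\vartheta^2$. Then (7) satisfies*

$$ER(\hat a)\le\frac{1-\epsilon}{1-\epsilon-\vartheta^2}\Big\{\min_mR(b_m)+\frac{2\log M}{\eta\bar f(n+1)}\Big\}.$$

With $\eta=1/\log n$, the leading constant tends to $\kappa^A$, and the rule does not need to know $f_-$ or $f_+$. The proof uses the density weighting implicit in quantile regression, which was studied by Angrist, Chernozhukov & Fernández-Val (2006).

### 4.2. Coverage error

Without bounds on the density, it is natural to judge a quantile by its conditional coverage. For a CDF $G$ on $[-\infty,\infty]$, put

$$L(F,G)=\int_0^1\{F(G^{-1}(\tau))-\tau\}^2d\tau=\int(F-G)^2dF.\tag{8}$$

Both expressions equal the integral of $2|u-\tau|$ over the region between the diagonal and the graph of $G\circ F^{-1}$. The summation criterion of Li et al. (2013) weights the squared error by the marginal law of $Y$, whereas (8) uses the conditional law.

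**Theorem 4.3.** *Assume Condition 1, with $\mathcal F$ the set of all Lebesgue densities on $\mathbb R$.*

*(i) For one level $\tau\in(0,1)$ and $L(F,a)=(F(a)-\tau)^2$ on $\mathcal A=[-\infty,\infty]$, we have $\kappa^A=\kappa^S=\infty$.*

*(ii) For the loss (8), $(3+\sqrt5)/2\le\kappa^A\le3$. For $C>3$,*

$$\mathcal R^A_n(C,M)\le\frac{C}{C-3}\cdot\frac{\log M}{2(n+1)}.$$

This gives a reason to estimate the whole CDF and invert it. An oracle inequality for mean squared coverage error is impossible for candidates at a single level. For whole CDFs it holds, on average over levels, with remainder of order $\log M/n$.

## 5. Bandwidth Choice in the Presence of Irrelevant Regressors

Set aside $n_2\ge1$ of the $n$ observations. From the others compute

$$\hat F_\gamma(y|x)=\frac{\sum_j\Phi((y-Y_j)/h_0)W_\gamma(X_j,x)}{\sum_jW_\gamma(X_j,x)},$$

where $\Phi$ is a kernel CDF, $W_\gamma$ is a nonnegative product kernel for mixed data, and $\gamma=(h_0,h,\lambda)$. Use a fixed CDF when the denominator vanishes. Let each bandwidth range over at most $n$ values, including the values $h_s=\infty$ and $\lambda_s=1$ that remove a covariate. Let $b_\gamma$ be $\hat F_\gamma$ or, under Condition 5, its $\tau$th quantile truncated to $[0,1]$.

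**Theorem 5.1.** *In the setting of Theorem 3.3 or 4.1, let $C$ exceed the optimal constant for the chosen case. Alternatively, in the setting of Theorem 4.3(ii), take case A and $C>3$. There is a rule such that, for every $P$ satisfying Condition 1,*

$$ER(\hat a)\le C\min_\gamma ER(b_\gamma)+c\,\frac{(q+r)\log n}{n_2},$$

*where $c$ depends only on $C$, $L$ and $\mathcal F$.*

This follows by conditioning on the first subsample and applying (A.4) below with $\rho=0$, $\beta=\Lambda(C)+1$ and $M\le n^{q+r+1}$.

Suppose that $F_x$ depends only on a subvector of $x$ with $q_1\ge1$ continuous components. The minimum then includes the risks that would arise if the other covariates had never been recorded, however they are related to the relevant ones. Under Condition 5, it suffices that the $\tau$th quantile depends only on that subvector. With $n_2=\lceil n/\log n\rceil$, the remainder is of smaller order than the usual rate $n^{-4/(4+q_1)}$ whenever $q+r=o(n^{q_1/(4+q_1)}/\log^2n)$.

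## 6. Conclusion

For bounded losses satisfying Conditions 1 and 2, we have reduced the search for an optimal data-driven method to a calculation with one observation. The calculation gives exact constants for CDF, density and quantile losses. The upper bound also covers dependent data, since inequality (A.4) does not use independence.

Our bounds hold in expectation, and the general rule need not be computationally efficient. The lower bounds are worst cases over candidates and distributions. They do not exclude constant one for kernel candidates at a fixed smooth distribution. We have not determined the exact constant for the loss (8).

## Appendix A: Proof of Theorem 2.1

We use the following notation and standard facts.

(1) For a law $\alpha$ on $\mathcal A$, write $L(F,\alpha)=\int L(F,a)\,d\alpha(a)$.

(2) In an experiment, write $D=EL(F,B)$, $H=E[F|Z]$ and $H_B=E[F|Z,B]$. The chain rule gives

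$$I=E\,\mathrm{KL}(H_B,H)+E\,\mathrm{KL}\big(P(\cdot|Z),Q(\cdot|Z)\big).\tag{A.1}$$

(3) For any two laws, $\sup_A|G(A)-H(A)|^2\le\mathrm{KL}(G,H)/2$ (Pinsker's inequality) and $\int(\sqrt{dG}-\sqrt{dH})^2\le\mathrm{KL}(G,H)$.

**Finite minimax theorem** (Fan, Glicksberg & Hoffman (1957)). For real convex functions $\Gamma_1,\dots,\Gamma_k$ on a convex set, $\inf\max_j\Gamma_j=\max_\pi\inf\sum_j\pi_j\Gamma_j$, where $\pi$ ranges over probability vectors.

**Measurable selection** (Kechris (1995, Theorem 18.1)). A Borel subset of a product of standard Borel spaces, all of whose sections are nonempty, contains the graph of a universally measurable map.

**Proof of Theorem 2.1.** Suppose that, for some $\rho$ and some $\beta>0$, every experiment satisfies

$$\Delta_C\le\rho+\beta I.\tag{A.2}$$

Let $w$ be a strictly positive probability vector of length $M$, and let $b\in\mathcal A^M$. Lemma A.1 below provides a law $\alpha$ on $\mathcal A$ and a probability vector $v(y)$ depending on $y$ such that

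$$L(F,\alpha)-CL(F,b_m)\le\rho+\beta\int\log\frac{v_m(y)}{w_m}\,dF(y)\quad\text{for all $m$ and all $F\in\mathcal F$}.\tag{A.3}$$

In case S, the law is $\alpha=\sum_mw_m\delta_{b_m}$.

Start with uniform weights $w_1$. At step $t$, apply (A.3) to $w_t$ and $(b_m(X_t))_m$. Call the resulting law $\alpha_t$ and set $w_{t+1}=v(Y_t)$. By (A.3) and induction, the variables $\log w_{tm}\le0$ are integrable, so the weights remain positive almost surely. Adjoin an imaginary $(n+1)$th observation and sum over $t$. The logarithms telescope, giving

$$\sum_{t=1}^{n+1}E\{L(F_{X_t},\alpha_t)-CL(F_{X_t},b_m(X_t))\}\le(n+1)\rho+\beta\log M.\tag{A.4}$$

The same calculation applies to dependent data, with $F_{X_t}$ replaced by the law of $Y_t$ given $X_t$ and the past, provided that this law lies in $\mathcal F$.

Draw $T$ uniformly from $\{1,\dots,n+1\}$. In case S, draw a candidate from $w_T$. In case A, draw $\hat a(x)$ from the law attached to $w_T$ and $(b_m(x))_m$, using one auxiliary uniform variable for all $x$. Since $w_t$ depends only on the first $t-1$ observations, (A.4) gives remainder at most $\rho+\beta s$, where $s=\log M/(n+1)$.

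Let $\beta_0\ge0$ be a supergradient of $\Psi_C$ at $s$. Then (A.2) holds with $\rho=\Psi_C(s)-\beta_0s$ and any $\beta>\beta_0$. Letting $\beta\downarrow\beta_0$ proves (i).

The upper bounds in (ii) and (iii) follow from (i), since $\Psi_C$ is continuous on $(0,\infty)$. For the lower bound in (ii), apply Lemma A.2 with $p_n=1$ and $I<I'<s$, and use continuity again. For (iii), fix $s>0$, take $I\le s<I'$, and put $p_n=\log M_n/(nI')$. The lemma gives lower limit at least $\Delta_C/I'$. Let $I'\downarrow s$ and take suprema over experiments and over $s$.

For (iv), part (i) shows that $\Psi_C(0+)=0$ is sufficient. If $\Psi_C(0+)>0$, apply (ii) with $M_n=\lceil e^{n/k}\rceil$ and let $k$ increase slowly enough with $n$. Then $\log M_n=o(n)$, but the remainder does not vanish. □

**Lemma A.1.** *Under (A.2), a solution of (A.3) exists and can be chosen universally measurably in $(w,b)$.*

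*Proof.* Replace $\nu$ by an equivalent probability measure. The set $\mathcal V$ of functions with values in the probability simplex is convex, and it is compact and metrizable in the weak topology of $L^2(\nu)^M$. In case A, let $\alpha$ range over the weakly compact set of all laws on $\mathcal A$. In case S, keep it fixed as above. Define

$$\Gamma_{m,F}(\alpha,v)=L(F,\alpha)-CL(F,b_m)-\beta\int\log(v_m/w_m)\,dF.$$

This function is convex and lower semicontinuous. For the last term, Fatou's lemma gives lower semicontinuity in norm, and convexity transfers it to the weak topology. By compactness, it suffices to show that $\inf\max_j\Gamma_{m_j,F_j}\le\rho$ for every finite list of pairs $(m_j,F_j)$.

Restrict $v$ to be bounded away from zero, so that the finite minimax theorem applies. Let $(J,F)$ be any random member of the list. Form the experiment with constant $Z$, $B=b_J$ and $Q=\sum_mw_m\delta_{b_m}$. In case A, let $\alpha$ be a point mass at a minimizer of $EL(F,\cdot)$. For $0<t<1$, put $v_m(y)=(1-t)P(J=m|Y=y)+tw_m$.

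Relative entropy does not increase under the map $J\mapsto b_J$, so $E\log\{v_J(Y)/w_J\}\ge I+\log(1-t)$. Therefore

$$E\,\Gamma_{J,F}(\alpha,v)\le\Delta_C-\beta I-\beta\log(1-t)\le\rho-\beta\log(1-t).$$

Letting $t\downarrow0$ proves existence.

The function $\Gamma_{m,F}$ is also lower semicontinuous in $F$. It therefore suffices to impose (A.3) on a countable dense subset of $\mathcal F$. The set of solutions $(w,b,\alpha,v)$ is thus Borel, and measurable selection applies. A version of $v(y)$ that is jointly measurable in $(v,y)$ is obtained as the limit of averages over refining finite partitions. □

**Lemma A.2.** *Fix an experiment and $I'>I$. Suppose that $p_n\in(0,1]$, $np_n\to\infty$ and $\log M_n\ge np_nI'$ for large $n$. Then $\liminf\mathcal R_n(C,M_n)/p_n\ge\Delta_C$.*

*Proof.* Write $p=p_n$ and $M=M_n$. In case A we may take $Q=P(\cdot|Z)$, because this leaves $\Delta^A_C$ unchanged and, by (A.1), does not increase $I$. Dilute the experiment by giving $Z$ a new value with probability $1-p$. At that value, $F$ is fixed and $B=B'$ is a fixed action with zero loss. Below, $I$, $D$ and the terms of (4) refer to the undiluted experiment.

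*Construction.* Let the covariate encode $(Z,B_1,\dots,B_M,V)$, where $V$ is an independent uniform label in $\{1,\dots,N\}$. It has finitely many values, which we place at distinct points of the covariate space. The candidates are the coordinates $b_m(X)=B_m$.

Choose $P$ at random as follows. Draw $J$ uniformly from $\{1,\dots,M\}$. Given $Z$, the $B_m$ are independent, with $B_J\sim P(\cdot|Z)$ and $B_m\sim Q(\cdot|Z)$ for $m\ne J$. Independently for each covariate value $x$, draw $F_x$ from the law of $F$ given $Z=z$ and $B=b_J(x)$, arbitrarily if this event is null. The average of $\min_mR(b_m)$ is at most the average of $R(b_J)$, which is $pD$.

Consider the sample together with an independent test covariate. Their labels are distinct except with probability at most $(n+1)^2/N$. Since $N$ is arbitrary in (2), we may calculate as though a fresh $F$ were drawn for each of these $n+1$ points.

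*The posterior of $J$ is diffuse.* It is $\pi_m=T_m/\sum_lT_l$, where

$$T_m=\prod_{i=1}^n\frac{P(B_{im}|Y_i,Z_i)}{Q(B_{im}|Z_i)}.$$

Each factor of $T_J$ is bounded above and is at most $u$ with probability at most $pu$ for $u<1$. It equals one at the new value of $Z$. Hence $\log T_J$ has mean $npI$ and variance $O(np)$. Put $t_n=\exp\{np(I+I')/2\}$. Then $t_n/M\to0$, and Chebyshev's inequality gives $P(T_J\le t_n)\to1$.

Let $\mathcal G$ be generated by $J$ and all $(Z_i,Y_i)$. Given $\mathcal G$, the variables $T_m\mathbf I(T_m\le t_n)$, $m\ne J$, are independent. By change of measure, each has conditional mean $P(T_J\le t_n|\mathcal G)$, which tends to one in probability. Each has conditional variance at most $t_n$. Chebyshev's inequality now gives $\sum_mT_m\ge M/4$ with probability tending to one. Consequently

$$\varepsilon_n:=E\sum_m\pi_m^2=E\pi_J\to0.$$

*Case S.* Any rule selects $J$ with probability at most $E\max_m\pi_m\le\sqrt{\varepsilon_n}$. Every other candidate has expected loss $p\,EL(F,B')$ at the test point. The remainder is therefore at least $p(\Delta^S_C-\sqrt{\varepsilon_n})$.

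*Case A.* Since $Q=P(\cdot|Z)$, the test covariate $(Z,B_1,\dots,B_M,V)$ is independent of $J$ and the sample. Given this covariate and the sample, $B_J$ has law $\hat Q=\sum_m\pi_m\delta_{B_m}$. At an original value $z$ of $Z$, every action thus has conditional expected loss at least

$$\min_aE[L(F,a)|Z=z]-\sum_b|\hat Q(b)-Q(b|z)|.$$

Given the sample and $z$, each $\hat Q(b)$ has mean $Q(b|z)$ and variance at most $\sum_m\pi_m^2$. If $B$ takes $k$ values, the remainder is at least $p(\Delta^A_C-k\sqrt{\varepsilon_n})$. □

## Appendix B: Proofs of Theorems 3.1 to 3.3 and 4.1 to 4.3

By Theorem 2.1(iv), an experiment with $I=0$ and $\Delta_C>0$ shows that the optimal constant is at least $C$. In the examples, $Z$ is constant and $Q$ is the law of $B$, so $I=0$ means that $E[F|B]=EF$.

**Proof of Theorem 3.1.** (i) Choose a random $F$ with mean $H$ and an action $b$ such that $EL(F,\theta(H))>C\,EL(F,b)$. Use the constant candidates $\theta(H)$ and $b$, and let $X$ be uniform on $N$ points. With probability $1-\epsilon$, set every $F_x=H$. Otherwise let the $F_x$ be independent copies of $F$.

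When the sample and test covariates are all distinct, the responses are independent draws from $H$ in both scenarios. They reveal nothing about the scenario or the law at the test point. Letting $N\to\infty$ gives, for every $n$,

$$\mathcal R_n^A(C,2)\ge\min_a\{(1-\epsilon)L(H,a)+\epsilon EL(F,a)\}-C\epsilon\,EL(F,b).$$

A minimizer $a_\epsilon$ satisfies $(1-\epsilon)L(H,a_\epsilon)\le\epsilon$. Conditions 2 and 3 then give $a_\epsilon\to\theta(H)$ and $\liminf EL(F,a_\epsilon)\ge EL(F,\theta(H))$ as $\epsilon\downarrow0$. The bound is therefore positive for small $\epsilon$.

(ii) In any experiment, applying (6) conditionally on $(Z,B)$ gives $EL(F,\theta(H_B))\le\kappa D$. Condition 4, (A.1) and the inequalities of Minkowski and Jensen give

$$EL(F,\theta(H))\le\big\{\sqrt{\kappa D}+\sqrt{\omega(I)}\big\}^2\le CD+\frac{C}{C-\kappa}\,\omega(I).$$

Since $\theta(H)$ depends only on $Z$, this bounds $\Psi_C^A$. Now use Theorem 2.1 and part (i). □

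**Proof of Theorem 3.2.** Clearly (i) implies (ii). Under (iii), $\Delta^S_1=ES(B',Y)-ES(B,Y)$. Since $I$ is the relative entropy between the laws of $(Z,Y,B)$ and $(Z,Y,B')$, Pinsker's inequality gives $\Delta_1^S\le\|S\|_\infty\sqrt{2I}$. Thus (i) holds.

Assume (ii). By Theorem 3.1, $\theta(EF)$ minimizes $EL(F,\cdot)$ for every finitely valued $F$. Fix such an $F$, let $H=EF$, and put $j(a)=EL(F,a)-L(H,a)$. For $G\in\mathcal F$ and $t\in[0,1]$, define

$$u_1(t)=\min_a\{(1-t)L(G,a)+tEL(F,a)\},\qquad u_2(t)=\min_a\{(1-t)L(G,a)+tL(H,a)\}.$$

Both minima are attained at $a_t=\theta(G_t)$, where $G_t=(1-t)G+tH$. Both functions are Lipschitz. Wherever they are differentiable, their derivatives are the slopes of the lines indexed by $a_t$. Hence $u=u_1-u_2$ satisfies $u(t)=tj(a_t)$ everywhere and $u'(t)=j(a_t)$ almost everywhere. It follows that $u(t)/t=j(a_t)$ is constant on $(0,1]$.

Since $\mathrm{KL}(G,G_t)\le-\log(1-t)$, Condition 4 allows us to let $t\downarrow0$, giving $j(\theta(G))=j(\theta(H))$. By the approximation assumption, $j$ is constant on $\mathcal A$. This says that $L(\cdot,a)-L(\cdot,a_0)$ is affine for every $a$ and a fixed $a_0$. Being bounded by one on all densities, it extends to a linear functional on $L^1(\nu)$ of norm at most one. Its representing function $S(a,\cdot)$ satisfies (iii). □

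**Proof of Theorem 3.3.** The action sets are compact, in $L^2(\mu)$ by Helly's theorem for (a), and in the weak topology for (b). Hellinger loss is weakly lower semicontinuous. Conditions 2 to 4 therefore hold, with $\omega(s)=s/2$ by fact (3) of Appendix A. For selection we use Lemma B.1 below.

(a) Conditional means minimize squared error, so

$$\Delta_1^A\le E\|F-H\|^2-E\|F-H_B\|^2=E\|H_B-H\|^2\le I/2.$$

Conversely, let $F=B$ mix two fixed densities, one on each side of the support of $\mu$, with weights $1/2\pm\epsilon$ and a fair random sign. Then $\Delta_1^A=\epsilon^2$ and $I=2\epsilon^2+O(\epsilon^4)$. Thus $\Lambda^A(1)=1/2$. Here $E\theta(F)=\theta(EF)$, so (B.1) holds with $\delta=1/t$ for every $t>0$. This gives the claims for selection.

(b) Let $F$ be random with density $f$, and put $z=\|E\sqrt f\|_2\le1$. The Cauchy–Schwarz inequality gives $\min_bEL(F,b)\ge1-z$. Since $\sqrt{Ef}\ge E\sqrt f$, we have $EL(F,EF)\le1-z^2\le2(1-z)$. Hence $\kappa\le2$.

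For selection, identify each law with its root density divided by $\sqrt2$, using a measure that dominates the finitely many laws involved. We verify (B.1) pointwise with $t=1$ and $\delta=2$. Let $g$ be the density of $b$. The claim is immediate where $Ef=0$. Elsewhere, scale so that $Ef=1$, and put $u=1-E\sqrt f\in[0,1]$ and $d=1-\sqrt g\le1$. Then

$$2E(\sqrt f-\sqrt g)^2-u^2-d^2=4u(1-d)+d^2-u^2\ge0.$$

This is clear if $d\ge u$. If $d<u$, use $u^2-d^2\le2u(u-d)\le2u(1-d)$. Thus $\Lambda^S(C)<\infty$ for $C>3$.

For the lower bounds, divide $[0,1]$ into $k$ equal intervals and choose one at random. Let $B$ be uniform on its complement. Let $F$ have density one on that complement, and spread the remaining mass uniformly on one of $N$ equal subintervals, also chosen at random. Then $E[F|B]=H$ is uniform on $[0,1]$. As $N\to\infty$,

$$L(F,B)=1-\sqrt{1-1/k},\qquad L(F,H)\to\frac1k,\qquad L(F,B')\to1-\frac{1-2/k}{\sqrt{1-1/k}}\ \ \text{on }\{B'\ne B\}.$$

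As $k\to\infty$, these quantities are asymptotic to $1/(2k)$, $2/(2k)$ and $3/(2k)$. Applying (6) given $B$ yields $\kappa\ge2$, and the experiment itself yields $\kappa^S\ge3$. □

**Lemma B.1.** *Assume Conditions 1 to 3. Suppose that $L(F,a)=\|\theta(F)-a\|^2$ in a Hilbert space and that $\|\theta(G)-\theta(H)\|^2\le c\,\mathrm{KL}(G,H)$. Suppose also that, for some $t,\delta>0$,*

$$t\|\theta(EF)-E\theta(F)\|^2+t^{-1}\|\theta(EF)-b\|^2\le\delta\,EL(F,b)\tag{B.1}$$

*for every finitely valued $F$ and every action $b$. Then $\Lambda^S(C)<\infty$ for $C>1+\delta$.*

*Proof.* A bound $\Delta_C^S\le\beta I$ can be averaged over $Z$, so take $Z$ constant. Let $B''$ be an independent copy of $B$. The function $b\mapsto EL(F,b)$ lies in $[0,1]$. The triangle inequality, fact (3) and (A.1) therefore give

$$\sqrt{EL(F,B')}\le\sqrt{EL(F,B'')}+\sqrt I.$$

Expanding squares gives $EL(F,B'')=D+2\,\mathrm{Cov}(E[\theta(F)|B],B)$, where the covariance is formed with the inner product. Let $u$, $d$ and $e$ be the root mean square distances from $\theta(H_B)$ to $E[\theta(F)|B]$, $B$ and $\theta(H)$, respectively. Since $\theta(H)$ is constant, the covariance is at most $(u+e)(d+e)$.

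By (A.1), $e^2\le cI$. Applying (B.1) given $B$ yields $2ud\le tu^2+d^2/t\le\delta D$. Consequently

$$EL(F,B')\le(1+\delta)D+c'(\sqrt{DI}+I),$$

where $c'$ depends only on $c$, $t$ and $\delta$. For $C>1+\delta$, the right side is at most $CD+\beta I$ with a finite constant $\beta$. □

**Proof of Theorem 4.1.** We have $|\theta(G)-\theta(H)|\le\sup_y|G(y)-H(y)|/f_-$. Thus Conditions 2 to 4 hold, with $\omega(s)=s/(2f_-^2)$. For $F\in\mathcal F$ and $a\in[0,1]$,

$$\tau-F(a)=\bar f(1+u)(\theta(F)-a)\quad\text{for some }|u|\le\vartheta.\tag{B.2}$$

Let $F$ be random with mean $H$. Put $z=\theta(F)-\theta(H)$ and $\sigma^2=Ez^2$. Taking expectations in (B.2) at $a=\theta(H)$ gives $|Ez|\le\vartheta\sigma$. With $d=|b-\theta(H)|$, it follows that

$$EL(F,b)\ge\sigma^2-2\vartheta\sigma d+d^2\ge\max\{(1-\vartheta^2)\sigma^2,\ (1-\vartheta)(\sigma^2+d^2)\}.$$

The first term gives $\kappa\le1/(1-\vartheta^2)$. The second gives (B.1) with $t=1/\vartheta$ and $\delta=\vartheta/(1-\vartheta)$, for which $1+\delta=(K+1)/2$. Theorem 3.1 and Lemma B.1 give the upper bounds and the finiteness of $\Lambda$.

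For the lower bounds, let $B=\tau\pm\epsilon$ with equal probabilities. Given $B$, define $F$ on $[\tau-\epsilon,\tau+\epsilon]$ by

$$F(y)=\begin{cases}\tau+f_-(y-B)&\text{with probability }K/(K+1),\\ \tau+f_+\{y-(2\tau-B)\}&\text{with probability }1/(K+1).\end{cases}$$

Extend $F$ linearly to $F(0)=0$ and $F(1)=1$. The outer slopes tend to one as $\epsilon\downarrow0$, so $F\in\mathcal F$ for small $\epsilon$.

For both values of $B$, the mixture $E[F|B]$ equals $\tau$ at $y=\tau$ and has the same slope on the middle interval. The two mixtures thus coincide, and $I=0$. Since $D=4\epsilon^2/(K+1)$ and $EL(F,B')=2\epsilon^2$, we obtain $\kappa^S\ge(K+1)/2$. Given $B$, the numerator in (6) is $\epsilon^2$ and the denominator is $4K\epsilon^2/(K+1)^2$. This gives the lower bound on $\kappa^A$. □

**Proof of Theorem 4.2.** The weights in (7) are positive and sum to one. Condition on $X_t$ and the past, and put $d=b_m(X_t)-a_t(X_t)$ and $z=\theta(F_{X_t})-a_t(X_t)$. By (B.2) and the inequality $\log(1+v)\ge v-v^2$ for $|v|\le1/2$,

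$$(z-d)^2+\frac{2}{\eta\bar f}E\log\frac{w_{t+1,m}}{w_{tm}}\ge z^2+2udz+(1-\epsilon)d^2\ge\Big(1-\frac{\vartheta^2}{1-\epsilon}\Big)z^2.$$

Here $(z-d)^2$ is the loss of $b_m$ and $z^2$ is the loss of $a_t$. Take expectations and average over $t\le n+1$, as in (A.4). Convexity of $R$ completes the proof. □

**Proof of Theorem 4.3.** (i) Fix $0<c<\min(\tau,1-\tau)$ and $0<\epsilon<c/2$. Let $B$ be uniform on $\{1,2\}$, and let $\xi$ be an independent Bernoulli variable with mean $2\epsilon/c$. Let $F$ be piecewise linear with knots $0,1,2,3$, with $F(0)=0$, $F(3)=1$ and

$$(F(1),F(2))=\begin{cases}(\tau-\epsilon,\ \tau-\epsilon+c\xi)&\text{if }B=1,\\ (\tau+\epsilon-c\xi,\ \tau+\epsilon)&\text{if }B=2.\end{cases}$$

Then $I=0$ and $D=\epsilon^2$. If $a\ge3/2$, the loss is at least $(c/2-\epsilon)^2$ on $\{B=1,\xi=1\}$. If $a\le3/2$, the same holds on $\{B=2,\xi=1\}$. Thus $\Delta^A_C\ge(\epsilon/c)(c/2-\epsilon)^2-C\epsilon^2$. For any $C$, this is positive when $\epsilon$ is small.

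(ii) Give $\mathcal A$ the weak topology. Since $F$ is continuous, the loss (8) is continuous in $G$, and monotonicity shows that it vanishes only at $G=F$. Conditions 2 to 4 hold, with $\omega(s)=s/2$ by Pinsker's inequality. By Theorem 3.1, it remains to bound $\kappa$.

*Upper bound.* Let $F$ be random with mean $H$, and draw $Y$ from $F$. Both $U=F(Y)$ and $V=H(Y)$ are uniform, and the numerator in (6) is $E(U-V)^2$.

Let $\check A$ be the greatest convex minorant of $A(v)=E[U\mathbf I(V\le v)]$, and let $g=\check A'$. For bounded nondecreasing $\psi$, integration by parts gives

$$E[\{U-g(V)\}\psi(V)]=-\int(A-\check A)\,d\psi\le0,$$

with equality for $\psi=g$. Hence $g$ minimizes $E\{U-\psi(V)\}^2$ over such $\psi$. Every $G(Y)$ is almost surely a nondecreasing function of $V$, so $d=E\{U-g(V)\}^2$ is at most the denominator in (6). Writing $g$ for $g(V)$,

$$E(U-V)^2=d+E(g-V)^2+2E(U-g)(g-V).\tag{B.3}$$

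The rearrangement inequality gives $EgU\le EgV$, so the second term is at most $d$.

The set $\{A>\check A\}$ is a countable union of disjoint open intervals. Outside it, $g=E[U|V]$ almost surely, so there is no contribution to the last term of (B.3). Take one such interval, with length $\ell$ and midpoint $c$. Let $E_*$ denote expectation restricted to the event that $V$ lies in it. There $g$ is constant and $E_*(U-g)=0$.

Let $\bar U$ be the mean of $U$ given $F$ and this event. Given $F$, both $U$ and $V$ are nondecreasing in $Y$, so $E_*(U-\bar U)(c-V)\le0$. Therefore

$$2E_*(U-g)(g-V)\le2E_*(\bar U-g)(c-V)\le E_*(\bar U-g)^2+\ell^3/12.$$

Let $\ell_F$ be the probability of the event given $F$. Given $F$ and the event, $U$ is uniform on an interval of length $\ell_F$. Since $E\ell_F=\ell$, Jensen's inequality gives $\ell^3/12\le E\ell_F^3/12=E_*(U-\bar U)^2$. The last display is thus at most $E_*(U-g)^2$. Summing over the intervals bounds the last term of (B.3) by $d$. Hence $\kappa\le3$.

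*Lower bound.* Fix $t\in(0,1)$. Let $\xi$ be uniform on the midpoints of $N$ equal subintervals of $(-1/2,1/2)$. Let $F$ be uniform on each of the $k$ intervals of length $1/N$ centered at $j+\xi$, $j=1,\dots,k$. Give each interval mass $1/k$, except that the first has mass $(1-t\xi)/k$ and the last has mass $(1+t\xi)/k$. Let $G=(j-1/2)/k$ on $[j-1/2,j+1/2)$.

On an interior interval, write $Y=j+\xi+\zeta/N$, where $\zeta$ is uniform on $(-1/2,1/2)$ and independent of $\xi$. Then

$$k\{U-G(Y)\}=\zeta-t\xi,\qquad k(U-V)=(1-1/N)\zeta-(1+t)\xi.$$

The two end intervals have total probability $2/k$, and both scaled errors are bounded there. Letting $k,N\to\infty$ gives $\kappa\ge\{1+(1+t)^2\}/(1+t^2)$. At $t=(\sqrt5-1)/2$, this equals $(3+\sqrt5)/2$. □
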